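# THE PRICE OF AN UNKNOWN DENOMINATOR: EXACT POWER FRONTIERS FOR LEARNED ANDERSON–RUBIN SCORES IN GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

Çetin (2026) shows that the minimax regret of a learned scalar Anderson–Rubin score is of order $\min\{1,\eta\}$, where $\eta$ measures the difficulty of learning a sparse normalized drift $B^{-1/2}g$. The attaining rule uses the population denominator $B$. This paper finds the frontier when $B$ is unknown. The model has $p$ Gaussian instruments, $n$ training observations, independent Gaussian reduced-form errors with known variances, and vanishing first-stage $R^2$. The sparsity bound is known, is $o(p)$, and diverges unless $\eta=0$. If $p/n\to c$, minimax regret over all denominators converges to $\min\{1,c+2\eta\}$, and denominators with bounded eigenvalues approach this value. With $n$ equal to the full sample size, the same formula determines the maximin power of all level-$\alpha$ tests against two-sided alternatives with fixed oracle noncentrality. The frontier is attained by exactly unbiased estimators of $B^{-1/2}g$ and $B^{-1/2}$. Under any fixed condition-number bound $\kappa>1$, minimax regret vanishes if and only if $c=\eta=0$.

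KEYWORDS: weak identification, many instruments, score learning, whitening, minimax regret, Anderson–Rubin.

JEL CLASSIFICATION: C12, C26, C36.

## 1. INTRODUCTION

A scalar Anderson–Rubin (AR) test combines a dictionary of $p$ instruments into one score. If $g$ is the first-stage drift and $B$ is the covariance matrix of the AR moments, the best combination is $B^{-1}g$. Çetin (2026) asks what share of the resulting noncentrality is lost when the combination is learned from $n$ training observations. When $B^{-1/2}g$ is sparse, the minimax loss is of order $\min\{1,\eta_n\}$. The difficulty index $\eta_n$ depends on $p$ only through a logarithm.

The rule attaining that bound, equation (5.29) of that paper, uses $B$ twice. It multiplies the training signal by $B^{-1/2}$ to expose the sparsity, and multiplies by $B^{-1/2}$ again after thresholding. The paper's primitive conditions also keep the dictionary small: for Gaussian instruments, its covariance condition (5.25) amounts to $p^2/n\to0$. The logarithm in $\eta_n$ suggests that far larger dictionaries could be allowed. This paper determines how far the result extends when $B$ must be learned too.

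The setting is an exactly aligned version of the same model. Instruments are Gaussian, reduced-form errors are independent Gaussians with known variances, and the first-stage $R^2$ vanishes. The sparsity bound $s=o(p)$ is known, and it diverges unless $\eta_n\to0$. If $p/n\to c$ and $\eta_n\to\eta$, the main theorem gives

$$
\text{minimax regret over all }B\ \longrightarrow\ \min\{1,\;c+2\eta\}. \tag{1.1}
$$

The two costs add, and sparsity does nothing to reduce the first. When $c\ge1$, no rule guarantees a positive share of the oracle noncentrality, even if $B^{-1/2}g$ is known and has one nonzero coordinate.

The loss is not caused by scalarization or sample splitting. Let $n$ be the full sample size, and fix the oracle noncentrality $q$. Against two-sided alternatives, the maximin power of all level-$\alpha$ tests converges to that of a scalar AR test with noncentrality $q(1-c-2\eta)_+$.

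Nor does the loss require a degenerate denominator. The value (1.1) is approached by matrices whose eigenvalues stay in a large fixed interval. For every fixed condition-number bound $\kappa>1$, regret can vanish only if $p/n\to0$. If $p/n\to\infty$ and $\eta=0$, its exact limit is $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^2$.

The upper bound rests on a finite-sample construction. Add artificial Gaussian noise to the instruments, run least squares, and integrate over the noise level. This gives an exactly unbiased estimator of $B^{-1/2}g$, whose first-stage noise is at most that of an orthonormal design with $n-p-1$ observations. A companion formula estimates $B^{-1/2}$ without bias. The risk bounds for both are free of $B$.

Three lines of earlier work are close. The first concerns sparse signals and many instruments. The constant $2$ in (1.1) comes from sparse normal means (Donoho, Johnstone, Hoch, and Stern, 1992), and the case $c=0$ adapts that theory to projective loss. Belloni, Chen, Chernozhukov, and Hansen (2012) allow $p\gg n$ under sparsity of the first-stage coefficients, which is a different restriction. Mikusheva and Sun (2022) give impossibility results for unrestricted first stages.

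The second concerns estimated covariance matrices. Reed, Mallett, and Brennan (1974) find a factor of about $1-p/n$ for the sample-inverse rule with known $g$. Bai and Saranadasa (1996) find a related loss for Hotelling's test, and Mourtada (2022) gives the exact minimax risk of least squares. The lower bound below hides a regression of some instruments on the others, a device also used by Cai and Guo (2017).

The third concerns whitening. Zuber and Strimmer (2011) propose thresholding whitened correlations, and Chen and Tang (2021) study a sparse whitened direction under spiked covariance. Mestre (2008) obtains consistent spectral estimates in proportional dimension by resolvent integrals. Koltchinskii (2021) reduces the bias of smooth covariance functionals when $p\le n^a$ with $a<1$. Adding artificial noise to regressors goes back at least to Cook and Stefanski (1994). To my knowledge, the unbiased estimators and their bounds, the frontier (1.1) for $c>0$, and its extension to all tests are new.

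Section 2 sets up the experiment, and Section 3 constructs the estimators. Section 4 states the exact frontiers. Section 5 fixes the condition number. All proofs are in Appendix A.

## 2. A FINITE-INFORMATION EXPERIMENT WITH AN UNKNOWN DENOMINATOR

### 2.1. *Model and canonical normalization*

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. There are $N$ independent observations. The dictionary vector is $x_i\sim N(0,B)$, where $B$ is an unknown positive-definite $p\times p$ matrix. The endogenous regressor and the null-imposed residual satisfy

$$
D_i=N^{-1/2}x_i'B^{-1}g+V_i,\qquad
R_i:=Y_i-\theta_0D_i=\Delta N^{-1/2}x_i'B^{-1}g+\zeta_i. \tag{2.1}
$$

The errors $V_i\sim N(0,\sigma^2)$ and $\zeta_i\sim N(0,1)$ are independent of each other and of $x_i$. The null hypothesis is $\Delta=0$.

This is the error structure of Definition 5.11 in Çetin (2026), with a random dictionary. The AR denominator is $B$ and the training covariance is $\sigma^2B$, so that paper's alignment condition holds exactly. Canonical sparsity means

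$$
B^{-1/2}g=r\gamma,\qquad
\gamma\in\mathcal G:=\{\gamma\in\mathbb R^p:\|\gamma\|_0\le s,\ |\gamma|=1\}.
$$

Stack $n\le N$ observations and put $d=\sqrt N D/r$. Then

$$
X=WB^{1/2},\qquad d=W\gamma+\tau\xi,\qquad \tau=\sqrt N\sigma/r, \tag{2.2}
$$

where the $n\times p$ matrix $W$ and the vector $\xi$ have independent standard normal entries. The first-stage $R^2$ is $1/(1+\tau^2)$. The difficulty index of Çetin (2026) is

$$
\eta_n=\frac Nn\,\frac{\sigma^2s\log(ep/s)}{r^2}=\frac{\tau^2s\log(ep/s)}{n}.
$$

ASSUMPTION 2.1—Asymptotic regime: *As $n\to\infty$,*

$$
s/p\to0,\qquad \tau\to\infty,\qquad p/n\to c\in[0,\infty],\qquad \eta_n\to\eta\in[0,\infty].
$$

*If $\eta>0$, then also $s\to\infty$.*

### 2.2. *Score rules and regret*

A score rule is a possibly randomized function $\widehat\beta(X,d)\ne0$. It may use $s$, $\sigma$, and $r$, although the attaining rules do not need $r$. The share of oracle noncentrality attained by $\beta$ is

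$$
A(\beta)=\frac{(\beta'g)^2}{(\beta'B\beta)(g'B^{-1}g)}=\frac{(\beta'B^{1/2}\gamma)^2}{\beta'B\beta}.
$$

For $1<\kappa\le\infty$, let $\mathcal B_\kappa$ be the set of positive-definite matrices with condition number at most $\kappa$. The minimax normalized regret is

$$
\mathcal R_n(\kappa)=\inf_{\widehat\beta}\ \sup_{B\in\mathcal B_\kappa,\ \gamma\in\mathcal G}\mathbb E\{1-A(\widehat\beta)\}.
$$

Let $c_{1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_1$, and put $h_\alpha(q)=\Pr\{\chi^2_1(q)>c_{1-\alpha}\}$. At oracle noncentrality $q$, the local power criterion for a sample-split score is $\mathbb Eh_\alpha\{qA(\widehat\beta)\}$.

## 3. UNBIASED DENOMINATOR NORMALIZATION

The construction starts from the classical identity

$$
B^{-1/2}=\frac2\pi\int_0^\infty(B+t^2I)^{-1}\,dt.
$$

The matrix $B+t^2I$ is the covariance of the dictionary after independent noise of variance $t^2$ is added. Let $\Xi$ be an independent $n\times p$ standard Gaussian matrix, and set $X_t=X+t\Xi$ and $\nu=n-p-1$. Define

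$$
H=\frac2\pi\int_0^\infty\mathbb E_\Xi\big[X_t(X_t'X_t)^{-1}\big]dt,\qquad
M=\frac{2\nu}\pi\int_0^\infty\mathbb E_\Xi\big[(X_t'X_t)^{-1}\big]dt. \tag{3.1}
$$

Both matrices are functions of $X$ alone.

THEOREM 3.1—Unbiased normalization with bounds free of the denominator: *Suppose $\nu\ge3$.*

*(i) For every $X$ of full column rank, the integrals in (3.1) converge, $H$ and $M$ have rank $p$, and*

$$
\|H\|\le\nu^{-1/2},\qquad \|XM\|\le(3n)^{1/2}.
$$

*(ii) Under (2.2), for every $B$, $\mathbb E[H'W]=I$ and $\mathbb E[M]=B^{-1/2}$. In particular, $\mathbb E[H'd]=\gamma$.*

*(iii) Under (2.2), for every $B$,*

$$
\mathbb E[MBM]\preceq\Lambda I,\qquad \Lambda=\frac{(n-1)(n-p-1)}{(n-p)(n-p-3)}.
$$

*See Appendix A.1 for the proof.*

Let $S_\lambda$ denote coordinatewise soft thresholding. The learned canonical direction is

$$
\widehat\gamma=S_\lambda(H'd),\qquad \lambda=\tau\nu^{-1/2}\big\{1+\sqrt{2\log(p/s)}\big\}, \tag{3.2}
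$$

with $\widehat\gamma$ replaced by $e_1$ if it vanishes. Since $d/\tau=D/\sigma$, its direction can be computed without knowing $r$.

## 4. EXACT MINIMAX FRONTIERS

### 4.1. *Learned score directions*

Put

$$
a^\star=(1-c-2\eta)_+.
$$

THEOREM 4.1—Exact frontier for normalized regret: *In model (2.2), under Assumption 2.1,*

$$
\lim_{n\to\infty}\mathcal R_n(\infty)
=\lim_{\kappa\to\infty}\liminf_{n\to\infty}\mathcal R_n(\kappa)
=\min\{1,\;c+2\eta\}.
$$

*When $a^\star>0$, the rule $\widehat\beta=M\widehat\gamma$ attains this value. See Appendix A.5 for the proof.*

The theorem follows from two statements that hold in probability.

PROPOSITION 4.2—Attainment: *Suppose Assumption 2.1 holds and $a^\star>0$. Uniformly over $B\in\mathcal B_\infty$ and $\gamma\in\mathcal G$,*

$$
A(M\widehat\gamma)\ge a^\star-o_p(1),\qquad
\frac{(\widehat\gamma'H'W\gamma)^2}{n|H\widehat\gamma|^2}\ge a^\star-o_p(1).
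$$

*See Appendix A.3 for the proof.*

PROPOSITION 4.3—Least favorable denominators: *Suppose Assumption 2.1 holds, and fix $\delta\in(0,1)$. There are $\kappa<\infty$ and priors on $\mathcal B_\kappa\times\mathcal G$ under which the following hold.*

*(a) For every sequence of score rules, $\Pr\{A(\widehat\beta)>a^\star+\delta\}\to0$.*

*(b) There is an $X$-measurable $f_0\in\mathbb R^n$ with $|f_0|^2\le a^\star+\delta$ such that, for every sequence of possibly randomized unit vectors $\widehat w(X,d)$,*

$$
\Pr\{|\widehat w'(n^{-1/2}W\gamma-f_0)|>\delta\}\to0.
$$

*See Appendix A.4 for the proof.*

COROLLARY 4.4—Sample-split power: *Under Assumption 2.1, for fixed $q\in(0,\infty)$,*

$$
\sup_{\widehat\beta}\ \inf_{B\in\mathcal B_\infty,\ \gamma\in\mathcal G}\mathbb Eh_\alpha\{qA(\widehat\beta)\}\longrightarrow h_\alpha(qa^\star).
$$

*See Appendix A.5 for the proof.*

REMARK 4.5—Why the costs add: *For $c<1$, an unknown denominator acts twice. It inflates the noise variance in canonical coordinates by $1/(1-c)$, so thresholding retains the share $\{1-2\eta/(1-c)\}_+$. Converting the learned direction into a score then retains the share $1-c$. The product is $a^\star$.*

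### 4.2. *All level-$\alpha$ tests*

Now take $n=N$, and consider the alternatives $\Delta r=\pm\sqrt q$. An oracle that knows $(B,\gamma)$ has limiting two-sided power $h_\alpha(q)$.

Let $\mathcal V_n(\kappa)$ be the supremum over tests of the smallest power across both signs and all $(B,\gamma)\in\mathcal B_\kappa\times\mathcal G$. A test may be any randomized function of $(X,D,R)$ whose null rejection probability is at most $\alpha$ on that class.

THEOREM 4.6—Exact maximin power: *In model (2.1) with $n=N$, under Assumption 2.1 and for fixed $q\in(0,\infty)$,*

$$
\lim_{n\to\infty}\mathcal V_n(\infty)
=\lim_{\kappa\to\infty}\limsup_{n\to\infty}\mathcal V_n(\kappa)
=h_\alpha(qa^\star).
$$

*When $a^\star>0$, this value is attained by the test that rejects if*

$$
\frac{(\widehat\gamma'H'R)^2}{|H\widehat\gamma|^2}>c_{1-\alpha}. \tag{4.1}
$$

*This test has size exactly $\alpha$ for every $B$ and $g$. See Appendix A.6 for the proof.*

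The test (4.1) needs no sample split because its instrument is independent of $R$ under the null, as in Kleibergen (2002) and Moreira (2003). For a numerical comparison, take $\alpha=0.05$, $q=10$, and $\eta=0.1$. Oracle power is $0.89$. Maximin power is $0.81$ at $c=0$, $0.41$ at $c=0.5$, and $0.05$ at $c\ge0.8$.

## 5. FRONTIERS UNDER A FIXED CONDITION NUMBER

Çetin (2026) assumes that the eigenvalues of the denominator are bounded above and away from zero. Fixing those bounds caps the new loss but does not remove it. Put

$$
\chi_\kappa=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.
$$

THEOREM 5.1—Fixed condition number: *In model (2.2), suppose Assumption 2.1 holds and fix $1<\kappa<\infty$.*

*(i) If $c<\infty$, then $\liminf_n\mathcal R_n(\kappa)\ge\frac12\min\{\chi_\kappa,\ c/(c+8)\}$. If $c=\infty$, then $\liminf_n\mathcal R_n(\kappa)\ge\chi_\kappa$. Both bounds hold even when $\gamma=e_1$ is known.*

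*(ii) If $\eta=0$, then $\limsup_n\mathcal R_n(\kappa)\le\min\{\chi_\kappa,c\}$.*

*(iii) $\mathcal R_n(\kappa)\to0$ if and only if $c=\eta=0$.*

*See Appendix A.7 for the proof.*

For $\eta=0$, the limiting regret is therefore of order $\min\{\chi_\kappa,c\}$, with universal constants. It equals $\chi_\kappa$ when $c=\infty$. In that case a condition number of nine already costs a quarter of the oracle noncentrality.

REMARK 5.2—Which vector is sparse: *If the coefficient vector $B^{-1}g$ is $s$-sparse and $\eta=0$, the best-subset rule in Appendix A.7 has vanishing regret for every $c$. Sparsity of $B^{-1/2}g$ behaves differently because the coordinates in which it holds are themselves unknown.*

## 6. CONCLUSION

In the Gaussian model studied here, an unknown and unrestricted denominator changes the sparse frontier to $\min\{1,c+2\eta\}$. Uniform recovery of the oracle score extends to $p=o(n)$ and no further, even under a fixed condition number greater than one.

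The lower bounds apply to any larger model containing these designs. Attainment is proved only for Gaussian dictionaries and homoskedastic Gaussian errors. For fixed $\kappa$ and $0<c<\infty$, the exact constant is not determined.

## APPENDIX A: PROOFS

Moment norms are written $\|\cdot\|_{L^j}$. The proofs use the following standard facts about an $n\times k$ standard Gaussian matrix $Z$.

- For $k\le n$, its singular values lie in $[\sqrt n-\sqrt k-t,\ \sqrt n+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$. For $0\preceq\Sigma\preceq I$, $\|\Sigma^{1/2}Z\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt k+O_p(1)$ (Davidson and Szarek, 2001).
- For a unit vector $u$, $1/\{u'(Z'Z)^{-1}u\}\sim\chi^2_{n-k+1}$. If $n-k>3$, then

$$
\mathbb E(Z'Z)^{-1}=\frac{I}{n-k-1},\qquad
\mathbb E(Z'Z)^{-2}=\frac{(n-1)I}{(n-k)(n-k-1)(n-k-3)}.
$$

- If $k/n$ is bounded away from one, the entries of $n(Z'Z)^{-1}$ have variance $O(1/n)$. Every fixed moment of $\sqrt n/\sigma_{\min}(Z)$ is then bounded for large $n$, by the chi-square law and a $1/4$-net of the sphere.

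### A.1. *Proof of Theorem 3.1*

PROOF: *Part (i).* For $y\sim N(\mu,I_j)$ with $j>4$ and $\lambda=|\mu|^2$,

$$
\mathbb E\frac{y}{|y|^2}=\mu\,\mathbb E\frac1{\chi^2_{j+2}(\lambda)},\qquad
\mathbb E\frac1{\chi^2_j(\lambda)}\le\frac1{j-4+\lambda}. \tag{A.1}
$$

The identity is standard (Judge and Bock, 1978). For the inequality, the expectation equals $e=\mathbb E(j-2+2\mathsf P)^{-1}$, where $\mathsf P$ is Poisson with mean $\lambda/2$. Then

$$
\lambda e=\mathbb E\frac{2\mathsf P}{j-4+2\mathsf P}\le1-(j-4)e.
$$

The integrands in (3.1) are equivariant under orthogonal transformations of rows and columns. We may therefore assume that column $k$ of $X$ is $a_ke_k$, with $a_k>0$. This matrix is fixed by changing the signs of row $k$ and column $k$ together, and by changing the sign of any row below the first $p$. Hence both integrands are diagonal.

Let $P$ project onto the orthogonal complement of the columns of $X_t$ other than column $k$. It has rank $\nu+2$. Put $y=PX_te_k$ and $\ell=|Pe_k|^2\in(0,1]$. Column $k$ of $X_t(X_t'X_t)^{-1}$ is $y/|y|^2$, and $\{(X_t'X_t)^{-1}\}_{kk}=|y|^{-2}$. Given $P$, the vector $y/t$ is standard normal on the range of $P$, shifted by $a_kPe_k/t$. By (A.1),

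$$
0<\mathbb E\Big[\frac{e_k'y}{|y|^2}\Bigm|P\Big]\le\frac{a_k\ell}{\nu t^2+a_k^2\ell}\le\frac{a_k}{\nu t^2+a_k^2},
\qquad
\mathbb E\big[|y|^{-2}\mid P\big]\le\frac1{(\nu-2)t^2+a_k^2\ell}.
$$

Integrating the first bound gives $0<H_{kk}\le\nu^{-1/2}$.

For $M$, let $G$ be $X_t$ with row $k$ and column $k$ deleted. The deleted row, without its $k$th entry, is $N(0,t^2I)$ and independent of $G$. The leverage formula gives

$$
\mathbb E\ell^{-1}=1+t^2\,\mathbb E\operatorname{tr}(G'G)^{-1}\le1+(p-1)/\nu\le n/\nu.
$$

Here each diagonal entry of $t^2(G'G)^{-1}$ is conditionally an inverse noncentral $\chi^2_{\nu+2}$ variable, so its mean is at most $1/\nu$. The bound on $\mathbb E[|y|^{-2}\mid P]$ is increasing and concave in $\ell^{-1}$. Jensen's inequality yields

$$
0<M_{kk}\le\frac{2\nu}\pi\int_0^\infty\frac{dt}{(\nu-2)t^2+a_k^2\nu/n}
=\frac1{a_k}\sqrt{\frac{n\nu}{\nu-2}}\le\frac{\sqrt{3n}}{a_k}.
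$$

*Parts (ii) and (iii).* Put $J=H'W$ and $K=B^{1/2}M$. By equivariance, take $B=\operatorname{diag}(b_1,\dots,b_p)$. Define

$$
\rho_{tk}=\Big(\frac{b_k}{b_k+t^2}\Big)^{1/2},\qquad
\rho_t=\operatorname{diag}(\rho_{tk}),\qquad
\mu_k(dt)=\frac{2\,dt}{\pi(b_k+t^2)^{1/2}}.
$$

For $a>0$,

$$
\int\rho_{tk}^a\,\mu_k(dt)=\frac2\pi\int_0^\infty(1+x^2)^{-(1+a)/2}dx<\infty. \tag{A.2}
$$

This integral does not depend on $b_k$, and it equals one at $a=1$.

The matrix $W_t=X_t(B+t^2I)^{-1/2}=W\rho_t+\Xi(I-\rho_t^2)^{1/2}$ is standard Gaussian. Let $\varphi$ be a function of $W_t$ and of the columns $l\ne k$ of $W$, and suppose it is odd in column $k$ of $W_t$. Then

$$
\|\mathbb E[\varphi\mid W]\|_{L^2}\le\rho_{tk}\|\varphi\|_{L^2}. \tag{A.3}
$$

This is the inequality of Gebelein (1941). To verify it, fix all other columns of $W$ and $\Xi$. Averaging over column $k$ of $\Xi$ multiplies the Hermite component of degree $j$ by $\rho_{tk}^j$, and the component of degree zero vanishes. Further averaging cannot increase the norm.

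Set $F_t=\nu(W_t'W_t)^{-1}$ and $\Upsilon_t=(W_t'W_t)^{-1}W_t'W-\rho_t$. Substitution in (3.1) gives

$$
Ke_k=\int G_k(t)\,\mu_k(dt),\qquad G_k(t)=\rho_t\,\mathbb E[F_te_k\mid W], \tag{A.4}
$$

$$
(J-I)_{kl}=\int\mathbb E[(\Upsilon_t)_{kl}\mid W]\,\mu_k(dt). \tag{A.5}
$$

The matrix $W-W_t\rho_t$ is independent of $W_t$. Thus, given $W_t$, the entry $(\Upsilon_t)_{kl}$ is centered normal with variance at most $\{(W_t'W_t)^{-1}\}_{kk}$. The deterministic bounds in part (i) justify Fubini's theorem, and $\mathbb EJ=I$ follows.

For $j\ne k$, the entry $(F_t)_{jk}$ is odd in column $k$ of $W_t$. Apply (A.3) to these entries, and use the explicit factor $\rho_{tk}$ in entry $k$. This gives

$$
\mathbb E|G_k(t)|^2\le\rho_{tk}^2\,\mathbb E|F_te_k|^2=\rho_{tk}^2\Lambda. \tag{A.6}
$$

Minkowski's inequality and (A.2) imply $\mathbb E|Ke_k|^2\le\Lambda$. Since $\mathbb EF_t=I$, they also give $\mathbb EK=I$.

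Changing the signs of columns of $W$ preserves its law and conjugates $J$ and $K$ by the corresponding diagonal sign matrix. Hence $\mathbb E[K'K]=\mathbb E[MBM]$ is diagonal, which proves (iii). *Q.E.D.*

### A.2. *Concentration of the normalization*

LEMMA A.1—Uniform concentration: *Suppose $p/n\to c<1$. The following hold uniformly over $B$ and deterministic unit vectors $u,v$.*

*(a) $\|J\|+\|K\|=O_p(1)$, $u'Jv=u'v+o_p(1)$, and $u'Kv=u'v+o_p(1)$.*

*(b) $(J-I)v=\delta^{\rm o}+\delta^{\rm d}$, where the decomposition does not depend on $u$, $\mathbb E|\delta^{\rm d}|^2\to0$, and $\mathbb E(u'\delta^{\rm o})^4\le C/n^2$.*

*(c) $|Kv|^2\le(1-c)^{-1}+o_p(1)$.*

PROOF: The claims are invariant under rotations, so keep $B$ diagonal. Since $WK=XM$, Theorem 3.1(i) gives

$$
\|J\|\le\|W\|/\sqrt\nu,\qquad \|K\|\le\sqrt{3n}/\sigma_{\min}(W).
$$

All fixed moments of both norms are therefore bounded for large $n$.

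The conditional normality of $(\Upsilon_t)_{kl}$ bounds its $L^8$ norm by $Cn^{-1/2}$. For $l\ne k$, (A.3) bounds the $L^2$ norm of the integrand in (A.5) by $C\rho_{tk}n^{-1/2}$. Interpolation bounds its $L^4$ norm by $C\rho_{tk}^{1/3}n^{-1/2}$.

For $l=k$, the integrand equals

$$
\mathbb E[W_t(W_t'W_t)^{-1}e_k\mid W]'We_k-\rho_{tk}.
$$

Its $L^1$ norm is at most $C\rho_{tk}$, by (A.3) and Cauchy–Schwarz. Interpolation with $L^4$ bounds its $L^2$ norm by $C\rho_{tk}^{1/3}n^{-1/3}$. Integrating with (A.2),

$$
\|J_{kl}\|_{L^4}\le Cn^{-1/2}\quad(k\ne l),\qquad \|J_{kk}-1\|_{L^2}\le Cn^{-1/3}.
$$

Split $J-I$ into its off-diagonal and diagonal parts, and let $\delta^{\rm o}$ and $\delta^{\rm d}$ be their products with $v$. The claim for $\delta^{\rm d}$ follows at once.

By sign symmetry, $u'\delta^{\rm o}$ has the law of $\sum_{k\ne l}u_kv_lJ_{kl}\epsilon_k\epsilon_l$, with independent uniform signs $\epsilon_k$. Bonami's inequality bounds the fourth moment of a quadratic polynomial in such signs by $81$ times its squared second moment (O'Donnell, 2014). Thus

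$$
\mathbb E(u'\delta^{\rm o})^4\le C\,\mathbb E\Big(\sum_{k\ne l}u_k^2v_l^2J_{kl}^2\Big)^2\le C/n^2.
$$

This proves (b) and the claim about $u'Jv$.

The entries of $F_t-I$ have $L^2$ norm $O(n^{-1/2})$. By (A.2)–(A.4), so do those of $K-I$. The same sign argument gives $\mathbb E\{u'(K-I)v\}^2\le C/n$, which completes (a).

For (c), put $\Gamma=K'K-\mathbb E[K'K]$. Its $(k,l)$ entry is the integral, against $\mu_k(dt)\mu_l(dt')$, of the centered version of $G_k(t)'G_l(t')$. By (A.6), this integrand has $L^1$ norm at most $2\Lambda\rho_{tk}\rho_{t'l}$.

A second bound comes from writing

$$
G_k(t)'G_l(t')=\mathbb E[\Psi\mid W],\qquad
\Psi=e_k'F_t\rho_t\rho_{t'}\widetilde F_{t'}e_l,
$$

where $\widetilde F$ is built from an independent copy $\widetilde\Xi$. We have $\|F_t\|\le\nu\sigma_{\min}(W_t)^{-2}$, and the differential of $F_t$ with respect to $W_t$ has norm at most $2\nu\sigma_{\min}(W_t)^{-3}$. Hence the gradient of $\Psi$ in $(W,\Xi,\widetilde\Xi)$ has second moment at most $C/n$. The function $\Psi$ is smooth outside an algebraic set of codimension greater than one, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Psi\le C/n$.

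The geometric mean of the two bounds is $Cn^{-1/4}(\rho_{tk}\rho_{t'l})^{1/2}$. By (A.2), $\mathbb E|\Gamma_{kl}|\le Cn^{-1/4}$. Since $\|K\|$ has bounded eighth moment, $\max_{k,l}\mathbb E\Gamma_{kl}^2\to0$. Sign symmetry then gives

$$
\mathbb E(v'\Gamma v)^2\le3\max_{k,l}\mathbb E\Gamma_{kl}^2\to0.
$$

Theorem 3.1(iii) and $\Lambda\to(1-c)^{-1}$ prove (c). *Q.E.D.*

### A.3. *Proof of Proposition 4.2*

PROOF: Let $v=S_\lambda(\gamma)$, a deterministic vector with $|v|\le1$. Then

$$
|v-\gamma|^2\le s\lambda^2\longrightarrow\frac{2\eta}{1-c}<1.
$$

Thus $|v|$ is bounded away from zero, and

$$
\frac{(v'\gamma)^2}{|v|^2}\ge1-|v-\gamma|^2\ge1-\frac{2\eta}{1-c}-o(1). \tag{A.7}
$$

We show that $|\widehat\gamma-v|=o_p(1)$. Lemma A.1(b) gives

$$
H'd=\gamma+\delta^{\rm o}+\delta^{\rm d}+\tau H'\xi.
$$

Soft thresholding is $1$-Lipschitz, so $\delta^{\rm d}$ can be dropped. Given $X$, each coordinate of $H'\xi$ is centered normal with variance at most $1/\nu$.

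On the support of $\gamma$, the total mean squared difference from $v$ is at most $Cs(1+\tau^2)/n$. This vanishes because $\tau\to\infty$ and $s\tau^2/n=\eta_n/\log(ep/s)\to0$.

Off the support, the absolute value of thresholded coordinate $j$ is at most

$$
\big(|\delta_j^{\rm o}|-\tau\nu^{-1/2}\big)_+
+\tau\big(|(H'\xi)_j|-\nu^{-1/2}\sqrt{2\log(p/s)}\big)_+.
$$

Use $(|x|-t)_+^2\le x^4/t^2$ for the first term. For the second, use $\mathbb E(|z|-t)_+^2\le e^{-t^2/2}$ with $z$ standard normal. The sum of the second moments over $j$ is at most

$$
\frac{Cp}{n\tau^2}+\frac{Cs\tau^2}{\nu}\longrightarrow0.
$$

Hence $|\widehat\gamma-v|=o_p(1)$.

Lemma A.1 and $\|H\|^2\le1/\nu$ now give

$$
A(M\widehat\gamma)=\frac{(\gamma'K\widehat\gamma)^2}{|K\widehat\gamma|^2}\ge(1-c)\frac{(v'\gamma)^2}{|v|^2}-o_p(1),
$$

$$
\frac{(\widehat\gamma'H'W\gamma)^2}{n|H\widehat\gamma|^2}\ge\frac\nu n\,\frac{(\widehat\gamma'J\gamma)^2}{|\widehat\gamma|^2}=(1-c)\frac{(v'\gamma)^2}{|v|^2}+o_p(1).
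$$

Combining these with (A.7) proves both claims. *Q.E.D.*

### A.4. *Proof of Proposition 4.3*

LEMMA A.2—Gaussian change of mean: *Suppose $\Theta$ has the same law under $P$ and $Q$. Given $\Theta$, let $d$ be normal under both, with a common covariance. Suppose that on an event $\Omega\in\sigma(\Theta)$ the two means are at Mahalanobis distance at most $\mu$. If $E\subset\Omega$ and $x>\mu>0$, then*

$$
Q(E)\le e^{-x^2/2}\quad\Longrightarrow\quad P(E)\le e^{-(x-\mu)^2/2}.
$$

PROOF: For $j>1$, $\mathbb E_Q[1_\Omega(dP/dQ)^j]\le e^{j(j-1)\mu^2/2}$. Apply Hölder's inequality with $j=x/\mu$. *Q.E.D.*

PROOF OF PROPOSITION 4.3: Three constants are chosen in order: a small $\varepsilon>0$, a large $\omega$, and a large $L$.

*Step 1: the prior.* Choose block sizes $m$ and $k$ as follows.

- If $c<1$ and $\eta>0$, take $m=\lfloor p/\log(p/s)\rfloor$ and $k=p-m$.
- If $c<1$ and $\eta=0$, take $m=1$ and $k=p-1$.
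- If $c\ge1$, take $m=1$ and $k=\lfloor(1-\varepsilon)n\rfloor$.

In each case $m=o(n)$ and $k/n\to c_0<1$. Let any remaining instruments be independent standard normals. They carry no information, and weight on them cannot increase $A$. We may therefore treat them as randomization and omit them.

When $m=1$, put $\gamma=e_1$, $\gamma_1=1$, and $\gamma^{\rm sp}=0$. Otherwise, form $s-1$ disjoint blocks of length $m_0=\lfloor(m-1)/(s-1)\rfloor$ in $\{2,\dots,m\}$. Note that $\log m_0\sim\log(ep/s)\to\infty$. Let $\gamma^{\rm sp}$ have one spike of height $a$ in each block, at independent uniform positions, where

$$
a^2=\min\Big\{\frac1{s-1},\ \frac{2(1-\varepsilon)^2\tau^2\log m_0}{(1+\varepsilon)(1-c_0)n}\Big\}.
$$

Set $\gamma=\gamma_1e_1+\gamma^{\rm sp}$, with $\gamma_1=\{1-(s-1)a^2\}^{1/2}$. In all three cases,

$$
\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}(1-c_0)\gamma_1^2=a^\star. \tag{A.8}
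$$

We identify $\gamma$ with its first $m$ coordinates when convenient.

Independently, let $\Pi$ be a $k\times m$ matrix with independent $N(0,\omega^2/n)$ entries. Put

$$
T=\begin{pmatrix}I_m&\Pi'\\0&LI_k\end{pmatrix},\qquad B=TT'.
$$

Then $X=[X_1,LZ]$ with $X_1=U+Z\Pi$, where $U$ and $Z$ are independent standard Gaussian matrices.

Let $\Sigma=(I+\omega^2ZZ'/n)^{-1}$ and $\overline U=\mathbb E[U\mid X]=\Sigma X_1$. Given $Z$, the columns of $\overline U$ are independent $N(0,\Sigma)$. Given $X$, the columns of $U-\overline U$ are independent $N(0,I-\Sigma)$. Also,

$$
\operatorname{tr}\Sigma\le n-k+n\omega^{-2}\operatorname{tr}(Z'Z)^{-1}.
$$

For large $\omega$, the following $X$-measurable event $\Omega_X$ therefore has probability tending to one:

$$
Z'Z\succeq\tfrac12(1-\sqrt{c_0})^2nI,\qquad
\Big|\operatorname{tr}(Z'Z)^{-1}-\frac{c_0}{1-c_0}\Big|\le\varepsilon,\qquad
\|\overline U\|^2\le(1+\varepsilon)(1-c_0)n. \tag{A.9}
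$$

So does $\Omega=\Omega_X\cap\{\|\Pi\|\le2\omega,\ \|[U,Z]\|\le3\sqrt n\}$.

If $\|\Pi\|\le2\omega$ and $L\ge1+2\omega$, the eigenvalues of $B$ lie in $[1/4,4L^2]$. Conditioning the prior on $\|\Pi\|\le2\omega$ changes all probabilities by $o(1)$. It thus suffices to work with the unconditioned prior and take $\kappa=16L^2$.

*Step 2: reduction to a triangular model.* The matrix $O=B^{-1/2}T$ is orthogonal, and $W=[U,Z]O'$. Let $P_0=\operatorname{diag}(I_m,0)$. On $\Omega$,

$$
\|T^{-1}-P_0\|\le(1+2\omega)/L,\qquad \|B^{-1}-P_0\|\le3(1+2\omega)/L.
$$

Since $O'B^{-1/2}=T^{-1}$ and $T^{-1}\gamma=\gamma$,

$$
|O'\gamma-\gamma|=|\gamma-B^{-1/2}\gamma|\le\|B^{-1}-P_0\|^{1/2}\le\varepsilon_L:=\sqrt{3(1+2\omega)/L}. \tag{A.10}
$$

This uses $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$ for positive-semidefinite matrices. Consequently $|W\gamma-U\gamma|\le3\varepsilon_L\sqrt n$ on $\Omega$.

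Let $P$ be the true joint law. Let $P^\circ$ be the law obtained by replacing $d$ with $U\gamma+\tau\xi$. Call a sequence of events $E$ *negligible* if

$$
P^\circ(E\cap\Omega_X)\le e^{-t_n},\qquad t_n\to\infty,\qquad t_n\ge c_1n/\tau^2,
$$

for large $n$, where $c_1>0$ depends neither on $L$ nor on the rule.

Apply Lemma A.2, with $\Theta$ consisting of $(\Pi,U,Z,\gamma)$ and the randomization, and with $\mu=3\varepsilon_L\sqrt n/\tau$. It shows that $P(E)\to0$ for negligible events whenever $3\varepsilon_L<\sqrt{2c_1}$. Only finitely many constants $c_1$ occur below, so one large $L$ serves for all of them.

*Step 3: the spikes cannot be found.* We claim that $\{|\widehat u'\gamma^{\rm sp}|>\varepsilon\}$ is negligible for every unit vector $\widehat u(X,d)\in\mathbb R^m$. Only the case $m>1$ needs proof.

Put $s'=s-1$, and let $\widehat I=\{j:|\widehat u_j|>\varepsilon/(2\sqrt{s'})\}$. Then $|\widehat I|\le4s'/\varepsilon^2$. Spikes outside $\widehat I$ contribute at most $\varepsilon/2$ to the inner product. Any $j$ spikes contribute at most $\sqrt{j/s'}$. The event therefore forces $\widehat I$ to contain at least $j_0=\lceil\varepsilon^2s'/4\rceil$ spikes.

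Under $P^\circ$, the vector $\gamma$ is independent of $X$. Because $|\gamma|=1$,

$$
d\mid X,\gamma\ \sim\ N\big(\overline U\gamma,\ \tau^2I+I-\Sigma\big).
$$

Fix $j_0$ blocks. Define a reference law by deleting their spikes from this mean, leaving the covariance unchanged. Under that law their positions are independent of $(X,d)$. By the arithmetic–geometric mean inequality, the probability that they all belong to $\widehat I$ is at most

$$
\Big(\frac{4s'}{\varepsilon^2j_0m_0}\Big)^{j_0}=\exp\{-(1-o(1))j_0\log m_0\}.
$$

On $\Omega_X$, the deletion changes the mean by a Mahalanobis distance of at most

$$
\|\overline U\|a\sqrt{j_0}/\tau\le(1-\varepsilon)\sqrt{2j_0\log m_0}.
$$

Lemma A.2 bounds the corresponding $P^\circ$-probability on $\Omega_X$ by $\exp\{-(\varepsilon^2-o(1))j_0\log m_0\}$.

There are at most $2^s$ choices of blocks. Their union has probability at most $\exp(-\varepsilon^4s\log m_0/5)$ for large $n$. Since $n/\tau^2=s\log(ep/s)/\eta_n$ and $\eta>0$, the claim follows.

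*Step 4: the hidden regression inflates the denominator.* Write $\widehat\beta=(\beta_1',\beta_2')'$. Then

$$
\widehat\beta'B\widehat\beta=|\beta_1|^2+|\Pi\beta_1+L\beta_2|^2.
$$

Under $P^\circ$, the likelihood for $\Pi$ given $(X,d,\gamma)$ is proportional to

$$
\exp\Big\{-\tfrac12\|X_1-Z\Pi\|_F^2-\tfrac1{2\tau^2}|d-X_1\gamma+Z\Pi\gamma|^2\Big\}.
$$

The posterior of $\operatorname{vec}\Pi$ is therefore Gaussian. On $\Omega_X$, for large $\omega$ and $n$, its precision satisfies

$$
(I_m+\gamma\gamma'/\tau^2)\otimes Z'Z+(n/\omega^2)I\preceq(1+\varepsilon)\,I_m\otimes Z'Z.
$$

Thus $\Pi\beta_1$ has conditional covariance at least $|\beta_1|^2(Z'Z)^{-1}/(1+\varepsilon)$.

Adding an independent vector to a centered Gaussian cannot increase the probability of a centered ball (Anderson, 1955). Hence $|\Pi\beta_1+L\beta_2|^2$ is conditionally stochastically at least

$$
\frac{|\beta_1|^2}{1+\varepsilon}\,z'(Z'Z)^{-1}z,\qquad z\sim N(0,I_k).
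$$

By (A.9) and Gaussian concentration, the quadratic form is at least $c_0/(1-c_0)-2\varepsilon$, except with probability $e^{-c_2n}$ for some $c_2>0$. Outside a negligible event, therefore,

$$
\widehat\beta'B\widehat\beta\ge\frac{1-2\varepsilon}{1-c_0}\,|\beta_1|^2. \tag{A.11}
$$

Now $\widehat\beta'B^{1/2}\gamma=(T'\widehat\beta)'O'\gamma$ and $(T'\widehat\beta)'\gamma=\beta_1'\gamma$. Combine (A.10), (A.11), and Step 3 with $\widehat u=\beta_1/|\beta_1|$. With $P$-probability tending to one,

$$
\sqrt{A(\widehat\beta)}\le(\gamma_1+\varepsilon)\sqrt{\frac{1-c_0}{1-2\varepsilon}}+\varepsilon_L.
$$

The bound also holds when $\beta_1=0$. By (A.8), this proves (a) for small $\varepsilon$ and large $L$.

*Step 5: the first-stage vector.* Put $f_0=n^{-1/2}\gamma_1\overline Ue_1$ on $\Omega_X$, and $f_0=0$ otherwise. Then $|f_0|^2\le(1+\varepsilon)(1-c_0)\gamma_1^2$. On $\Omega$,

$$
W\gamma-\sqrt n f_0=(W\gamma-U\gamma)+\overline U\gamma^{\rm sp}+(U-\overline U)\gamma.
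$$

The first term has norm at most $3\varepsilon_L\sqrt n$. Apply Step 3 to the direction of $\overline U'\widehat w$. Outside a negligible event, the inner product of the second term with $\widehat w$ is then at most $2\varepsilon\sqrt n$ in absolute value.

Call the third term $e$. Under $P^\circ$ and given $(X,\gamma)$, it is $N(0,I-\Sigma)$, and $d=\overline U\gamma+e+\tau\xi$. Its conditional expectation given $d$ is a centered Gaussian with covariance at most $\tau^{-2}I$. The remainder is Gaussian, independent of $d$, with covariance at most $I$. Hence

$$
|\widehat w'e|\le(2/\tau+\varepsilon)\sqrt n,
$$

except with probability $e^{-n/2}+2e^{-\varepsilon^2n/2}$. This exception is negligible. Together with (A.8), these bounds prove (b) for small $\varepsilon$ and large $L$. *Q.E.D.*

### A.5. *Proof of Theorem 4.1 and Corollary 4.4*

PROOF: Since $0\le A\le1$, Proposition 4.2 gives $\limsup_n\mathcal R_n(\infty)\le1-a^\star$. When $a^\star=0$, this bound is trivial.

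Maximum risk is at least Bayes risk. By Proposition 4.3(a), for each $\delta$ there is a finite $\kappa$ with $\liminf_n\mathcal R_n(\kappa)\ge1-a^\star-\delta$. Monotonicity in $\kappa$ proves the theorem.

The map $x\mapsto h_\alpha(qx)$ is bounded, continuous, and increasing. The same two propositions therefore prove the corollary. *Q.E.D.*

### A.6. *Proof of Theorem 4.6*

PROOF: Write $R=\vartheta f+\zeta$, where $f=W\gamma/\sqrt n$ and $\vartheta=\Delta r$. The noise $\zeta$ is independent of $(X,d)$. Given $(X,d)$, the statistic in (4.1) is noncentral $\chi^2_1$ with noncentrality

$$
\vartheta^2\,\frac{(\widehat\gamma'H'W\gamma)^2}{n|H\widehat\gamma|^2}.
$$

This proves exact size, and Proposition 4.2 gives the stated power. If $a^\star=0$, the constant test attains $h_\alpha(0)=\alpha$.

For the converse, use the prior of Proposition 4.3 under each of $\vartheta=0,\pm\sqrt q$. The law of $(X,d)$ is then the same in all three cases.

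Put $f_1=f-f_0$. Let $f_1^*$ be a conditionally independent draw from the law of $f_1$ given $(X,d)$. Both vectors have norm at most $3$ with probability tending to one. Since $f_1^*$ is a randomized function of $(X,d)$, Proposition 4.3(b) gives

$$
\Pr\{|f_1'f_1^*|>3\delta\}\to0.
$$

We now use the truncated second-moment method (Ingster and Suslina, 2003). Given $(X,d)$, the density of $R-\vartheta f_0$ relative to $N(0,I)$ is

$$
\ell(y)=\mathbb E\big[\exp\{\vartheta f_1'y-\vartheta^2|f_1|^2/2\}\mid X,d\big].
$$

Let $\widetilde\ell$ be the same expectation restricted to $|f_1|\le3$. Average over $(X,d)$ and an independent $y\sim N(0,I)$. Then $\mathbb E|\ell-\widetilde\ell|\to0$, and

$$
\mathbb E\widetilde\ell^{\,2}
=\mathbb E\big[e^{\vartheta^2f_1'f_1^*}1\{|f_1|\le3,\ |f_1^*|\le3\}\big]\le e^{3q\delta}+o(1).
$$

Each alternative is thus within total variation $(e^{3q\delta}-1)^{1/2}+o(1)$ of the model in which $R\mid X,d\sim N(\vartheta f_0,I)$. Under the null, the two models coincide.

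Because $|f_0|^2\le a^\star+\delta$, the latter model can be simulated from one $N(\vartheta\sqrt{a^\star+\delta},1)$ observation and independent randomization. By the Neyman–Pearson lemma, no level-$\alpha$ test based on that observation has average power over the two signs above $h_\alpha\{q(a^\star+\delta)\}$. Therefore

$$
\limsup_n\mathcal V_n(\kappa)\le h_\alpha\{q(a^\star+\delta)\}+(e^{3q\delta}-1)^{1/2}.
$$

Let $\delta\downarrow0$, and use that $\mathcal V_n(\kappa)$ is nonincreasing in $\kappa$. *Q.E.D.*

### A.7. *Proof of Theorem 5.1*

PROOF: *Part (i).* Assume $c>0$, and take $\gamma=e_1$. Fix $b\in(1,\sqrt\kappa]$, and put $\iota=(b-1)^2/b$ and $k=p-1$. Draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$.

On the plane with basis $e_1$ and $(0,v')'$, define $B^{1/2}$ by

$$
S=\frac1{1+b}\begin{pmatrix}2b&(b-1)\sqrt b\\(b-1)\sqrt b&1+b^2\end{pmatrix}.
$$

On the orthogonal complement, let $B^{1/2}=LI$ with $L^2=b^2-b+1$. The eigenvalues of $S$ are $1$ and $b$, and $1\le L\le b$. Hence $B\in\mathcal B_\kappa$. The diagonal entries of $S^2$ are $b$ and $L^2$.

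Write one dictionary vector as $x=B^{1/2}u$, with $u\sim N(0,I)$. Its last $k$ coordinates, divided by $L$, form a vector $z\sim N(0,I_k)$. Let $y$ be its first coordinate divided by $\sqrt b$. There is a standard normal $e$, independent of $z$, such that

$$
y=e\cos\psi+v'z\sin\psi,\qquad u_1=e\cos\phi+v'z\sin\phi.
$$

The angles do not depend on $v$. They satisfy $\cos^2\psi=\det(S^2)/(bL^2)$ and $\cos^2(\psi-\phi)=S_{11}^2/b$. Thus

$$
\tan^2\psi=\iota,\qquad \sin^2(\psi-\phi)=\frac{\iota}{\iota+4}.
$$

For a fresh dictionary vector, $A(\widehat\beta)$ is the squared correlation of $\widehat\beta'x$ with $u_1$. The score lies in the span of $y$ and $\widehat w'z$, for some data-dependent unit vector $\widehat w$. Put $v_\perp=v-(\widehat w'v)\widehat w$ and $t=|v_\perp|^2$. The variable

$$
t\,e\sin\psi-v_\perp'z\cos\psi
$$

is uncorrelated with both $y$ and $\widehat w'z$. Its variance is at most $t$, and its covariance with $u_1$ is $t\sin(\psi-\phi)$. Bessel's inequality gives

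$$
1-A(\widehat\beta)\ge\{1-(\widehat w'v)^2\}\,\frac{\iota}{\iota+4}. \tag{A.12}
$$

Let $P_0$ be the training law obtained by deleting the terms in $v'z$ from $y$ and from $d=u_1+\tau\xi$. Direct calculation gives

$$
\operatorname{KL}(P_v,P_0)=\frac n2\Big\{\tan^2\psi+\frac{(\sin\phi-\cos\phi\tan\psi)^2}{\tau^2}\Big\}=\frac n2\{\iota+o(1)\}.
$$

Under $P_0$, the vector $v$ is independent of $\widehat w$, and $\sqrt k\,\widehat w'v$ is sub-Gaussian with variance proxy one. For $0<\lambda<1$, this implies $\mathbb E_0\exp\{\lambda k(\widehat w'v)^2/2\}\le(1-\lambda)^{-1/2}$. The variational inequality for relative entropy yields

$$
\frac{\lambda k}2\,\mathbb E(\widehat w'v)^2\le\frac n2\{\iota+o(1)\}-\frac12\log(1-\lambda).
$$

Let $n\to\infty$ and then $\lambda\uparrow1$. With (A.12),

$$
\liminf_n\mathcal R_n(\kappa)\ge\Big(1-\frac\iota c\Big)\frac{\iota}{\iota+4}.
$$

The largest admissible $\iota$ is $\iota_\kappa=(\sqrt\kappa-1)^2/\sqrt\kappa$, and $\iota_\kappa/(\iota_\kappa+4)=\chi_\kappa$. Choosing $\iota=\min\{\iota_\kappa,c/2\}$ proves (i).

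*Part (ii).* The bound $c$ follows from Theorem 4.1. For the bound $\chi_\kappa$, let $\widehat\beta$ maximize $d'X\beta/|X\beta|$ over nonzero $s$-sparse vectors.

The unit vectors $\theta=B^{1/2}\beta/|B^{1/2}\beta|$ lie in $\binom ps$ subspaces of dimension $s$. Adjoin $\gamma$ to each subspace. Since $s\log(ep/s)/n=\eta_n/\tau^2\to0$, the singular-value bound, Gaussian concentration, and a union bound give, uniformly over these $\theta$,

$$
\frac{|W\theta|^2}n=1+o_p(1),\qquad
\frac{\theta'W'W\gamma}n=\theta'\gamma+o_p(1),\qquad
\frac{\tau\,\theta'W'\xi}n=O_p(\sqrt{\eta_n}).
$$

The objective divided by $\sqrt n$ is therefore $\theta'\gamma+o_p(1)$. Hence, uniformly in $(B,\gamma)$,

$$
A(\widehat\beta)\ge\max_{\|\beta\|_0\le s}A(\beta)-o_p(1).
$$

This argument does not use the sparsity of $\gamma$, so it also proves Remark 5.2.

In the present class, $\beta=\gamma$ is $s$-sparse. Rescale so that $I\preceq B\preceq\kappa I$. The inequality $(\sqrt\kappa I-B^{1/2})(B^{1/2}-I)\succeq0$ gives the Kantorovich bound

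$$
(1+\sqrt\kappa)\,\gamma'B^{1/2}\gamma\ge\gamma'B\gamma+\sqrt\kappa\ge2\{\sqrt\kappa\,\gamma'B\gamma\}^{1/2}.
$$

Thus $A(\gamma)\ge4\sqrt\kappa/(1+\sqrt\kappa)^2=1-\chi_\kappa$, which proves (ii).

*Part (iii).* Parts (i) and (ii) settle every case except $c=0<\eta$. In that case, use the sparse prior of Appendix A.4 with $\Pi=0$ and $L=1$. Then $B=I$, $P=P^\circ$, $\Sigma=I$, and $\overline U=U$. Since $m=o(n)$, (A.9) still holds with probability tending to one.

Step 3 gives $A(\widehat\beta)\le(\gamma_1+\varepsilon)^2$ with probability tending to one. By (A.8), $\liminf_n\mathcal R_n(\kappa)\ge\min\{1,2\eta\}>0$. *Q.E.D.*
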